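\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\ms}{m_\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp thresholds for spurious minima in non-convex\\ binary compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse signal in $\{0,1\}^n$ from $m$ Gaussian measurements, by local minimization of a concavely penalized least squares functional over $[0,1]^n$. Fosson proved that the signal is the only binary local minimum when the penalty weight $\lambda$ is small enough. We prove that it is the only stationary point in the whole cube, for all $\lambda\le1-\epsilon$ and all $k$-sparse binary signals at once, if $m\ge(1+\epsilon)\ms$, where $\ms=(648\,n^2k/(\pi\log^4(n/k)))^{1/3}$. For fixed $\lambda$ and $k\le n^\theta$, $\theta<1$, this threshold is sharp, constant included. Well below it, we find the exact exponential order of the largest $\lambda$ for which the signal is still the only binary local minimum.
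\end{abstract}

\section{Introduction}\label{sec:intro}
In binary compressed sensing, a vector $\xtrue\in\{0,1\}^n$ with $k$ ones has to be reconstructed from $y=A\xtrue$, where $A$ has $m<n$ rows. Convex relaxations of this problem are well understood \cite{sto10,kei17}. Fosson \cite{fos18} proposed instead to search for a local minimum over $[0,1]^n$ of least squares with a minimax concave penalty (MCP, \cite{zha10}) of weight $\lambda$. The main result of \cite{fos18} says that, for generic $A$, $k\le m$ and sufficiently small $\lambda$, the signal is a local minimum and no other binary vector is. Non-binary minima are not excluded. Moreover, the proof needs $\lambda<\|A(z-\xtrue)\|_2^2/\|z-\xtrue\|_2^2$ for all binary $z\ne\xtrue$. For Gaussian $A$, a union bound guarantees this for $\lambda$ of order $4^{-n/m}$.

Subsequent work on this approach concerns global minima, larger alphabets, and alternative formulations and solvers \cite{fos18b,fos19,cer21}. The general theory of concave penalties controls stationary points that are sparse \cite{zha12,car20}, or that satisfy an additional $\ell_1$ constraint \cite{loh15,loh17}. Dense stationary points are outside its scope. Phase diagrams have been studied by statistical physics methods for MCP \cite{sak19}, and numerically for annealing on binary signals \cite{hua26}. To our knowledge, the number of measurements at which the functional of \cite{fos18} loses its spurious minima was not known, even in order of magnitude.

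In this paper, we determine this number for Gaussian matrices. It is
\begin{equation}\label{eq:mstar}
\ms=\Big(\frac{648}{\pi}\Big)^{1/3}\frac{n^{2/3}k^{1/3}}{\log^{4/3}(n/k)},
\end{equation}
which is $o(n)$ whenever $k=o(n)$. Above $\ms$, the conclusion of \cite{fos18} extends from binary minima to all stationary points, and from small $\lambda$ to the optimal range $\lambda\le1-\epsilon$. Below $\ms$, even the binary statement fails for every fixed $\lambda$. We also show that, well below $\ms$, the binary statement holds precisely up to
\[
\lambda=\exp\Big(-(1+o(1))\Big(\frac{\pi^3n^2k}{18\,m^3}\Big)^{1/4}\Big).
\]
This exponent is $o(\sqrt{n/m})$, against the order $n/m$ mentioned above. Unlike those of \cite{fos18}, our results are asymptotic and specific to Gaussian matrices. They describe the functional, and not the difficulty of recovery: convex methods succeed with $O(k\log(n/k))$ measurements \cite{fou13}.

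Section \ref{sec:ps} fixes the setting. Section \ref{sec:theo} contains the three theorems and their proofs. Section \ref{sec:alg} applies them to the reweighting algorithm, and Section \ref{sec:conc} concludes.

\section{Problem statement}\label{sec:ps}
The matrix $A\in\R^{m,n}$ has independent $\mathcal N(0,1/m)$ entries, as in the experiments of \cite{fos18}. The signal $\xtrue\in\{0,1\}^n$ has support $S$, and $y=A\xtrue$. The cost functional is
\begin{equation}\label{eq:F}
\fun(x)=\frac12\|y-Ax\|^2+\lambda\sum_{i=1}^n\Big(x_i-\frac12x_i^2\Big),\qquad x\in[0,1]^n,\quad\lambda>0,
\end{equation}
where $\|\cdot\|$ denotes the Euclidean or the operator norm. A point $x$ is \emph{stationary} if $\ip{\nabla\fun(x)}{x'-x}\ge0$ for all $x'\in[0,1]^n$. Every local minimum is stationary.

Let $G=\sqrt m A$. Its columns $a_1,\dots,a_n$ have the standard Gaussian law $\gamma$ on $\R^m$. Put $b=G\xtrue$ and $r=b-Gx$. Since $m\,\partial_i\fun(x)=\lambda m(1-x_i)-\ip{a_i}{r}$, stationarity reads
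\begin{equation}\label{eq:kkt}
\ip{a_i}{r}\ge\lambda m(1-x_i)\ \text{ if }x_i>0,\qquad
\ip{a_i}{r}\le\lambda m(1-x_i)\ \text{ if }x_i<1.
\end{equation}
By a first order expansion, a binary $x$ is a strict local minimum if
\begin{equation}\label{eq:strict}
\ip{a_i}{r}>0\ \text{ if }x_i=1,\qquad \ip{a_i}{r}<\lambda m\ \text{ if }x_i=0 .
\end{equation}
Condition \eqref{eq:strict} is preserved when $\lambda$ increases.

Limits are taken as $n\to\infty$, and inequalities are meant for large $n$. We write w.h.p.\ for ``with probability tending to one''. Logarithms are natural, $P_u$ is the orthogonal projector onto $u^\perp$, $G_I$ is the submatrix with columns in $I$, and $(j)_l=j!/(j-l)!$. We set
\[
L=\log\frac nk,\qquad \nu=\Big(\frac{n^2mk}{2\pi}\Big)^{1/4},
\]
so that
\begin{equation}\label{eq:id}
\nu^2=\frac{n\sqrt{mk}}{\sqrt{2\pi}},\qquad
\nu=\frac{mL}{6}\Big(\frac{\ms}{m}\Big)^{3/4},\qquad
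\frac{\ms}{k}\asymp\frac{e^{2L/3}}{L^{4/3}},\qquad
\frac{\ms}{n}\asymp\frac{e^{-L/3}}{L^{4/3}}.
\end{equation}

We use three standard facts (see \cite{fou13} for the first two). For $\delta\le1$, the unit sphere and the unit ball of $\R^m$ have $\delta$-nets with at most $(3/\delta)^m$ points. For a fixed $I$, with probability at least $1-2e^{-t^2/2}$ we have $|\|G_Iw\|-\sqrt m|\le\sqrt{|I|}+t$ for all unit $w$. Finally, $\PP(\chi^2_d\le\alpha d)\le(e\alpha)^{d/2}$ by the Chernoff bound.

\section{Theoretical guarantees}\label{sec:theo}
We first prove uniqueness of the stationary point above $\ms$. We then prove the converse, and finally determine the admissible values of $\lambda$ when there are fewer measurements.

The following informal picture explains the value of $\ms$. A spurious stationary point is close to the indicator of a large set $J$, and the columns in $J$ lie just on the positive side of the hyperplane $r^\perp$. For a given hyperplane, about $e^{2\nu}$ such sets are expected. Requiring the residual to be normal to the hyperplane, and summing over hyperplanes, contributes a factor $(k/m)^{m/2}$. The two factors balance at $m\sim\ms$.

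\begin{theorem}\label{thm:unique}
Fix $\epsilon\in(0,1)$. Let $1\le k=o(n)$ and $(1+\epsilon)\ms\le m\le n$. Then w.h.p., for every $\xtrue\in\{0,1\}^n$ with at most $k$ ones and every $\lambda\in(0,1-\epsilon]$, the only stationary point of $\fun$ in $[0,1]^n$ is $\xtrue$. In particular, $\xtrue$ is the global minimum and the only local minimum.
\end{theorem}

\begin{proof}
We have $L\to\infty$, and \eqref{eq:id} gives $\nu\le mL/6$ and $kL^C=o(m)$ for every constant $C$. For $l\ge k$ there are at most $e^{l(L+1)}$ sets of $l$ columns. Hence w.h.p., for all $I$ and $w$,
\begin{equation}\label{eq:rip}
\big|\|G_Iw\|-\sqrt m\|w\|\big|\le4\sqrt{\max(|I|,k)L}\,\|w\|.
\end{equation}
Almost surely, $\ker G$ contains no nonzero vector of $\{0,\pm1\}^n$. Assume both properties, and let $x\neq\xtrue$ be stationary for some admissible $\xtrue$ and $\lambda$. Put $h=x-\xtrue$, so that $r=-Gh$.

\emph{Step 1: the structure of $x$.} If $r=0$, then \eqref{eq:kkt} forces $x$ to be binary, which is impossible. We can thus define
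\[
u=r/\|r\|,\qquad t_i=\ip{a_i}{u},\qquad\tau=\lambda m/\|r\|.
\]
The inequality $\ip{\nabla\fun(x)}{h}\le0$ and the identity $\ip{u}{Gh}=-\|r\|$ give
\begin{gather}
\frac{\|Gh\|^2}{\lambda m}+\sum_{i\notin S}x_i(1-x_i)\le\|h_S\|^2\le k,\label{eq:b1}\\
\|r\|+\sum_{i\notin S}x_it_i=-\ip{u}{G_Sh_S}\le(\sqrt m+4\sqrt{kL})\sqrt k .\label{eq:b2}
\end{gather}
Each $x_it_i$ is nonnegative by \eqref{eq:kkt}. Let $J=\{i\notin S:x_i\ge1-1/L\}$ and $T=(1+2/L)\sqrt{mk}$. Then \eqref{eq:b2} yields
\begin{equation}\label{eq:J}
t_i\ge0\ \ (i\in J),\qquad\sum_{i\in J}t_i\le T,\qquad\|r\|\le T .
\end{equation}
By \eqref{eq:b1}, $\sum_{i\notin S\cup J}x_i\le L\|h_S\|^2$ and $\sum_{i\in J}(1-x_i)\le2k$. Therefore
\begin{equation}\label{eq:l1}
\|h-\one_J\|_1\le2kL,\qquad\|h\|_1\le\big(\sqrt{k+|J|}+L\sqrt k\big)\|h\|.
\end{equation}

We claim that $|J|\ge m/L^2$. Otherwise, $\|h\|_1\le2\sqrt m\|h\|/L$. Sort the entries of $h$ by decreasing magnitude and cut them into blocks of size $q_0=\lceil mL^{-3/2}\rceil$. The Euclidean norms of the blocks after the first add up to at most $\|h\|_1/\sqrt{q_0}=o(\|h\|)$. Applying \eqref{eq:rip} to each block, we get $\|Gh\|^2\ge(1-o(1))m\|h\|^2$. This contradicts \eqref{eq:b1}, because $\lambda\le1-\epsilon$.

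Next, let $K_0=\{i\notin S:0<x_i<1/2\}$. On this set, $t_i=\tau(1-x_i)$. If $\tau\le L$, we put $K=K_0$, and \eqref{eq:b1} gives
\begin{equation}\label{eq:K}
\sum_{i\in K}|t_i-\tau|\le2kL\le T/L .
\end{equation}
If $\tau>L$, then $|K_0|L^2/4\le\|G_{K_0}\|^2\le2m+32(|K_0|+k)L$, so $|K_0|=O(m/L^2)$. In this case we put $K=\emptyset$ and reset $\tau=0$, so that \eqref{eq:K} holds again. By \eqref{eq:b1}, at most $2kL$ indices outside $S$ have $1/2\le x_i<1-1/L$. In both cases, $h$ is therefore supported on a disjoint union $J\cup K\cup U$ with $|U|\le m/L$.

\emph{Step 2: discretization.} Let $\delta=\sqrt{k/m}/L^4$ and $q=\lceil mL^2\rceil$. Let $\mathcal M$ be the product of a $\delta$-net of the sphere and a $\delta$-net of $[0,L]$ containing $0$, with
\[
|\mathcal M|\le(m/k)^{m/2}e^{o(mL)}=e^{O(mL)} .
\]
Choose $(u',\tau')\in\mathcal M$ with $\|u-u'\|\le\delta$ and $|\tau-\tau'|\le\delta$, and write $t_i'=\ip{a_i}{u'}$. For $|I|\le q$, \eqref{eq:rip} gives
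\begin{equation}\label{eq:err}
\sum_{i\in I}\big(|t_i-t_i'|+|\tau-\tau'|\big)\le\delta q(5\sqrt L+1)\le T/L .
\end{equation}
For a fixed point of $\mathcal M$, the $t_i'$ are independent standard normals. An $\ell_1$ ball of radius $V$ in $\R^l$ has volume $(2V)^l/l!$, so
\begin{equation}\label{eq:slab}
\E\,\#\Big\{I:|I|=l,\ \sum_{i\in I}|t_i'-\tau'|\le V\Big\}\le\frac{(nV)^l}{l!^2}.
\end{equation}
Take $l=q$ and $V=2T$. Since $nT=O(\nu^2)=O(m^2L^2)$, the right side is at most $e^{-q}$. Thus w.h.p.\ no such set exists for any point of $\mathcal M$. By \eqref{eq:J}, \eqref{eq:K} and \eqref{eq:err}, we may then assume $|J|,|K|<q$. Writing $\psi(t)=\max(t,-\sqrt L\,t)$, the same three inequalities give
\begin{equation}\label{eq:JK}
\sum_{i\in J}\psi(t_i')\le(1+2L^{-1/2})T,\qquad\sum_{i\in K}|t_i'-\tau'|\le2T/L .
\end{equation}

Round each entry of $h-\one_J$ towards zero to a multiple of $kL/m$, add $\one_J$, and call the result $h'$. By \eqref{eq:l1}, $h'$ is determined by $J$ and by an integer vector of $\ell_1$ norm at most $2m$ supported on $J\cup K\cup U$. Given these sets, there are at most $\binom{6q+2m}{2m}=e^{o(mL)}$ possibilities. Moreover, $\|h'\|^2\ge|J|/2$ and $\|h-h'\|^2\le2k^2L^2/m$. Hence $\|G(h-h')\|=O(kL^{5/2})$ by \eqref{eq:rip}. Also, $\|P_{u'}Gh\|\le\delta\|r\|\le k$. We conclude that
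\begin{equation}\label{eq:res}
\|h'\|^2\ge m/(2L^2),\qquad\|P_{u'}Gh'\|\le kL^3 .
\end{equation}

\emph{Step 3: counting.} Conditions \eqref{eq:JK} and \eqref{eq:res} involve neither $\xtrue$ nor $\lambda$. It suffices to show that the expected number of tuples $(u',\tau',J,K,U,h')$ as above which satisfy them tends to zero. For a fixed tuple, the two events in \eqref{eq:JK} and the event \eqref{eq:res} are independent, because $J\cap K=\emptyset$ and $G^Tu'$ is independent of $P_{u'}G$.

The set $\{t\in\R^l:\sum_i\psi(t_i)\le V\}$ has volume $(1+L^{-1/2})^lV^l/l!$. Since $\sum_lw^{2l}/l!^2\le e^{2w}$, the expected number of sets $J$ satisfying \eqref{eq:JK} is at most
\[
\sum_{l\ge0}\frac1{l!^2}\Big((1+o(1))\frac{n\sqrt{mk}}{\sqrt{2\pi}}\Big)^l\le e^{(2+o(1))\nu}.
\]
By \eqref{eq:slab}, the expected number of sets $K$ is at most $\exp(2\sqrt{2nT/L})=e^{o(\nu)}$. There are at most $(enL/m)^{m/L}=e^{O(m)}$ sets $U$. Finally, \eqref{eq:res} has probability at most
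\[
\PP\big(\chi^2_{m-1}\le2k^2L^8/m\big)\le(k/m)^me^{o(mL)} .
\]
Multiplying these bounds by $|\mathcal M|$ and by the number of vectors $h'$, and using \eqref{eq:id}, we obtain
\[
\exp\Big(2\nu-\frac m2\log\frac mk+o(mL)\Big)\le\exp\Big(\frac{mL}3\big((1+\epsilon)^{-3/4}-1+o(1)\big)\Big)\to0 .
\]
A global minimum exists and is stationary, so it must be $\xtrue$.
\end{proof}

The range of $\lambda$ cannot be enlarged beyond $1$. Lowering a coordinate $i\in S$ of $\xtrue$ by $t$ changes $\fun$ by $t^2(\|a_i\|^2/m-\lambda)/2$, which is w.h.p.\ negative for fixed $\lambda>1$.

The remaining results are proved under the following conditions, which imply $L\asymp\log n$.

\begin{assumption}\label{ass}$~$
\begin{itemize}
\item[({\tt a})] $\xtrue$ is deterministic and has exactly $k$ ones;
\item[({\tt b})] $1\le k\le n^\theta$ for a fixed $\theta<1$;
\item[({\tt c})] $k\le m$ and $m\to\infty$.
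\end{itemize}
\end{assumption}

To produce spurious minima, we first construct artificial columns that satisfy \eqref{eq:strict}. We then show that $G$ contains columns with the same property. The tool is a continuous version of the spread lemma \cite{alw21,fra21}. Its proof follows the posterior resampling argument of Mossel, Niles-Weed, Sun and Zadik \cite{mos22}. We give the first round its own estimate, an idea found in \cite{kah21}. Spending almost all the columns on that round is what preserves the sharp constant.

Let $(\xi_1,\dots,\xi_j)$, $j\le n$, be exchangeable random vectors of $\R^m$ with a joint density, and let $X=\{\xi_1,\dots,\xi_j\}$. Let $p_l$ be the density of the first $l$ vectors with respect to $\gamma^{\otimes l}$. For a set $I$ of $l$ points, put $\rho(I)=(j)_l\,p_l(I)$.

\begin{lemma}\label{lem:spread}
Let $l_0\le j$, $N_1>0$, $D>0$ and $0<\kappa=o(1)$ be deterministic. Suppose that w.h.p.
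\begin{equation}\label{eq:spread}
\sum_{I\subset X,\,|I|>l_0}\rho(I)N_1^{-|I|}\le\kappa,\qquad
\rho(I)\le D^{|I|}\ \text{ for all }I\subset X,\ |I|\le l_0 .
\end{equation}
Let $W$ be a Poisson process of intensity $N\gamma$, independent of $X$, with $N\ge N_1+D\log^{10}n$. Let $\cP(U,V)$ be a measurable property of two finite sets, which is preserved when $U$ grows or $V$ shrinks. Then
\[
\PP\big(\cP(W,W)\big)\ge\PP\big(\cP(X,X\cup W)\big)-o(1).
\]
\end{lemma}

\begin{proof}
Write $\int\phi(I)\,dI=\sum_{l\ge0}\frac1{l!}\int\phi\,d\gamma^{\otimes l}$ for integration over finite sets. For a Poisson process $W'$ of intensity $N'\gamma$, the Mecke formula \cite{las17} states that, for $\phi\ge0$,
\[
\E\sum_{I\subset W'}\phi(I,W')=\int (N')^{|I|}\,\E\,\phi(I,I\cup W')\,dI .
\]
Split $W$ into independent Poisson processes $W_1,\dots,W_H$, where $H=\lfloor\log_2n\rfloor+2$. Their intensities are $N_i\gamma$, with $N_i\ge D\log^8n$ for $i\ge2$. Put $X_0=X$. In round $i$, let $Y_i=X_{i-1}\cup W_i$. With fresh randomness, draw $X'_{i-1}$ from the conditional law of $X_{i-1}$ given $(W_1,\dots,W_{i-1},Y_i)$. Then set $X_i=X_{i-1}\cap X'_{i-1}$.

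Let $E_i$ be the event $\cP(W_1\cup\dots\cup W_i\cup X_i,\ W\cup X_i)$. The sets $X_{i-1}$ and $X'_{i-1}$ have the same joint law with $(Y_i,(W_{i'})_{i'\ne i})$, and these variables determine $W\cup X_{i-1}$. Thus the event $\cP(W_1\cup\dots\cup W_{i-1}\cup X'_{i-1},\ W\cup X_{i-1})$ has probability $\PP(E_{i-1})$. It implies $E_i$, because $X'_{i-1}\subset W_i\cup X_i$ and $X_i\subset X_{i-1}$. Hence $\PP(E_H)\ge\PP(E_0)$, and it remains to show that $X_H=\emptyset$ w.h.p.

Fix $i$ and condition on $W_1,\dots,W_{i-1}$, which does not change the law of $X$. For $\phi\ge0$ we have $\E\sum_{I\subset X_{i-1}}\phi(I)\le\E\sum_{I\subset X}\phi(I)=\int\phi\rho\,dI$. So $X_{i-1}$ has a density $f$ with respect to $dI$, and $\int f(I\cup I')\,dI'\le\rho(I)$ for almost every $I$. Define
\[
Z(Y)=\sum_{I\subset Y}f(I)N_i^{-|I|}.
\]
By the Mecke formula, $Z$ is the density of the law of $Y_i$ with respect to that of $W_i$, and $X'_{i-1}$ equals $I\subset Y_i$ with probability $f(I)N_i^{-|I|}/Z(Y_i)$. In particular, $\PP(Z(Y_i)\le\alpha)\le\alpha$ for $\alpha>0$. For $I\subset X_{i-1}$, averaging over $W_i$ gives
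\[
\PP\big(X_i=I,\ Z(Y_i)>\alpha\mid X,X_{i-1}\big)\le\frac1\alpha\,\E\sum_{I'\subset W_i}f(I\cup I')N_i^{-|I|-|I'|}\le\frac{\rho(I)}{\alpha N_i^{|I|}} .
\]

We bound the failure probabilities on the event \eqref{eq:spread}. In round $1$, take $\alpha=\sqrt\kappa$. Then $|X_1|>l_0$ has probability at most $2\sqrt\kappa$. In a later round, take $\alpha=\log^{-2}n$. The probability that $1\le|X_{i-1}|\le l_0$ and $|X_i|>|X_{i-1}|/2$ is at most
\[
\alpha+\alpha^{-1}\max_{l\ge1}2^l(\log n)^{-4l}\le3\log^{-2}n .
\]
Thus w.h.p.\ each of the $H-1$ later rounds at least halves the size, and $X_H=\emptyset$.
\end{proof}

We now define the artificial columns. Let $2\le j\le n$, let $u$ be a unit vector, and let $s\in\R^m$ satisfy $0<T:=\ip su\le j/\log^3n$. Draw $(t_1,\dots,t_j)$ uniformly from $\{t\in(0,1/\log n)^j:\sum_it_i=T\}$. Independently, draw $g_1,\dots,g_j$ i.i.d.\ from $\gamma$, with average $\bar g$. We call $\mu_{u,s}$ the law of
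\[
\xi_i=t_iu+P_u(g_i-\bar g+s/j),\qquad i=1,\dots,j .
\]
Then $\sum_i\xi_i=s$ and $\ip{\xi_i}{u}=t_i>0$. For fixed $c\in\R^m$, with probability at least $1-1/n$,
\begin{equation}\label{eq:lin}
\max_i\ip{c}{\xi_i}\le\|c\|\big(1+2\sqrt{\log n}+\|s\|/j\big).
\end{equation}
For $1\le l<j$, let $d_l(t)=(j-1)_l\,T^{-l}(1-\sum_{i\le l}t_i/T)^{j-l-1}$ on $\{t\in(0,\infty)^l:\sum_it_i<T\}$, and $d_l=0$ elsewhere. This is the density of $l$ coordinates of a uniform point of the simplex $\{t\in(0,\infty)^j:\sum_it_i=T\}$. It satisfies $d_l\le(j/T)^l$.

\begin{lemma}\label{lem:dens}
Let $c_n=\sqrt{2\pi}\,e^{1/\log n}$. Under $\mu_{u,s}$, for $1\le l<j$,
\begin{equation}\label{eq:pl}
p_l\le2c_n^l\,d_l\big((\ip{\xi_i}{u})_{i\le l}\big)\Big(\frac j{j-l}\Big)^{m/2}\exp\Big(\frac1j\min\Big\{\|s\|^2,\sum_{i\le l}\ip{s}{\xi_i}\Big\}\Big).
\end{equation}
If $s$ is random with Lebesgue density $f$, and $u$ is a function of $s$, then the mixture of the laws $\mu_{u,s}$ has a density, and
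\begin{equation}\label{eq:pj}
p_j\le2c_n^j\,(j-1)!\,T^{1-j}f(s)\,(2\pi j)^{m/2}e^{\|s\|^2/j},\qquad s=\textstyle\sum_i\xi_i .
\end{equation}
\end{lemma}

\begin{proof}
A uniform point of the simplex has a coordinate above $1/\log n$ with probability at most $j\exp(-(j-1)/(T\log n))\le1/2$. So the truncation multiplies densities by at most $2$. On $(0,1/\log n)$, the standard normal density is at least $1/c_n$. Hence the components along $u$ contribute at most $2c_n^ld_l$ to $p_l$.

The components in $u^\perp$ are independent of those along $u$. They are standard Gaussian vectors conditioned to have sum $P_us$. With $w=\sum_{i\le l}P_u\xi_i$, they contribute
\[
\Big(\frac j{j-l}\Big)^{(m-1)/2}\exp\Big(\frac{\|P_us\|^2}{2j}-\frac{\|P_us-w\|^2}{2(j-l)}\Big).
\]
The exponent is at most $\|s\|^2/j$. It is also at most $\ip sw/j$, and $\ip sw=\sum_{i\le l}(\ip s{\xi_i}-Tt_i)\le\sum_{i\le l}\ip s{\xi_i}$. This proves \eqref{eq:pl}.

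Under $\gamma^{\otimes j}$, the sum $s$ has density $(2\pi j)^{-m/2}e^{-\|s\|^2/2j}$. Given $s$, the components in $u^\perp$ have the same law as under $\mu_{u,s}$ and are independent of those along $u$. On the truncated simplex, the conditional density of $(t_1,\dots,t_{j-1})$ is at least $c_n^{-j}$ under $\gamma^{\otimes j}$, and at most $2(j-1)!\,T^{1-j}$ under $\mu_{u,s}$. This proves \eqref{eq:pj}.
\end{proof}

The next theorem shows that the constant in \eqref{eq:mstar} cannot be lowered, even if only binary local minima are to be excluded.

\begin{theorem}\label{thm:conv}
Fix $\epsilon\in(0,1)$. Under Assumption \ref{ass}, let $m\le(1-\epsilon)\ms$. Let $\lambda>0$ be fixed, or more generally let $\lambda\ge n^{-o(1)}$. Then w.h.p.\ there is a binary $z\ne\xtrue$ that satisfies \eqref{eq:strict}, and is therefore a strict local minimum of $\fun$.
\end{theorem}

\begin{proof}
We may assume $\lambda\le1$. Condition on $b$. Since $m\to\infty$, we may assume $\|b\|\sim\sqrt{mk}$. Put $v=b/\|b\|$.

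\emph{Step 1: the artificial columns.} For a constant $\eta\in(0,1/10)$, set
\[
j=\lceil(1+\eta)mL/6\rceil,\qquad N_1=(1-2\eta)n,\qquad T_0=\sqrt{2\pi}\,j^2/N_1,\qquad R=\lambda me^{-L/3}.
\]
By \eqref{eq:id}, $T_0/\sqrt{mk}\sim(1+\eta)^2(1-2\eta)^{-1}(m/\ms)^{3/2}$. We choose $\eta$ so small that $T_0\le(1-3\eta)\sqrt{mk}$. Again by \eqref{eq:id},
\begin{equation}\label{eq:small}
j/n=o(e^{-L/3}),\qquad R=o(\lambda\sqrt{mk}),\qquad R\sqrt{\log n}=o(\lambda m).
\end{equation}
Moreover, $\log n$, $m\log L$ and $m\log(1/\lambda)$ are all $o(j)$.

Draw $\sigma$, $T$ and $\omega$ independently and uniformly from $[R,2R]$, from $[T_0,(1+\eta)T_0]$ and from the unit sphere of $v^\perp$, respectively. Put
\[
\alpha=(T+\sigma)/\|b\|\le1-\eta,\qquad u=\alpha v+\sqrt{1-\alpha^2}\,\omega,\qquad s=b-\sigma u .
\]
Then $\ip su=T\le j/\log^3n$ and $\|s\|=O(m)$, and $u$ is a function of $s$. Draw $X$ from $\mu_{u,s}$. In the coordinates $(\sigma,\alpha,\omega)$, Lebesgue measure is $\sigma^{m-1}(1-\alpha^2)^{(m-3)/2}d\sigma\,d\alpha\,d\omega$. The unit sphere of $v^\perp$ has area $m^{-m/2}e^{O(m)}$. Thus $s$ has density at most $(\sqrt m/R)^me^{o(j)}$. From \eqref{eq:pj} and Stirling's formula, we get
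\begin{equation}\label{eq:top}
j!\,N_1^{-j}\sup p_j\le\frac{j!^2}{j^{2j}}\Big(\frac{\sqrt{mj}}R\Big)^me^{o(j)}=e^{-2j+mL/3+o(j)}\le e^{-\eta j}.
\end{equation}

\emph{Step 2: two properties of $X$.} Let $l_0=\lfloor m/2\rfloor$. For $I\subset X$, let $\Gamma_I$ be the Gram matrix of $(P_v\xi)_{\xi\in I}$. We claim that w.h.p.
\begin{equation}\label{eq:good}
\max_i\ip b{\xi_i}\le j,\qquad\det\Gamma_I\ge(m/L)^{|I|}\ \text{ for all }I\subset X,\ |I|\le l_0 .
\end{equation}
The first bound follows from \eqref{eq:lin}, since $j\asymp m\log n$. For the second, condition on $(u,s)$ and project further onto $\{u,v\}^\perp$. This cannot increase the determinant, and $\xi_i$ has the same projection as $g_i-\bar g$. For $l$ fixed indices, the new Gram matrix is Wishart with $m-2$ degrees of freedom and covariance $\mathrm{Id}-\one\one^T/j$. Its determinant is distributed as $(1-l/j)\prod_{i=0}^{l-1}\chi^2_{m-2-i}$, with independent factors.

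Let $q=\lfloor m/8\rfloor$. For $d\ge m/2-1$ we have $\E(\chi_d^2)^{-q}\le(d-2q)^{-q}\le(5/m)^q$. Since $1-l/j\ge1/2$, Markov's inequality bounds the total failure probability by $\sum_{l\ge1}j^l(10/L)^{ql}=o(1)$.

\emph{Step 3: verification of \eqref{eq:spread}.} Fix $X$ satisfying \eqref{eq:good}, and let $I\subset X$ have size $l\ge1$. For $l<j$, the density $p_l(I)$ is at most the average of the right side of \eqref{eq:pl} over an independent copy of $(\sigma,T,\omega)$. In this step, $u$, $s$ and $T$ refer to that copy.

The projection of $\omega$ onto a subspace of $v^\perp$ of dimension $l\le m-3$ has density at most $\pi^{-l/2}\,\Gamma(\frac{m-1}2)/\Gamma(\frac{m-1-l}2)\le m^{l/2}$. By \eqref{eq:good} and $1-\alpha^2\ge\eta$, it follows that, for $l\le l_0$ and given $(\sigma,T)$,
\begin{equation}\label{eq:B}
(\ip\xi u)_{\xi\in I}\ \text{ has Lebesgue density at most }B^l,\qquad B=\sqrt{L/\eta}.
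\end{equation}
We distinguish three ranges of $l$.
\begin{itemize}
\item Let $l\le l_0$. As $d_l$ is a probability density, its average is at most $B^l$ by \eqref{eq:B}. Where $d_l\ne0$, we have $\ip s\xi\le\ip b\xi\le j$ for all $\xi\in I$. Also $(j/(j-l))^{m/2}\le e^l$. Hence $p_l(I)\le2(c_ne^2B)^l\le L^l$, and $\rho(I)\le D^l$ with $D=jL$.

\item Let $l_0<l<j-m/L$. The last two factors of \eqref{eq:pl} are $e^{o(j)}$. Apply \eqref{eq:B} to $l_0$ of the points of $I$. Since $T_0/l_0=O(Le^{-L/3})$, the probability that $d_l\neq0$ is at most $(2BT_0)^{l_0}/l_0!\le e^{-mL/6+o(j)}$. Using $d_l\le(j/T_0)^l$ and $\sqrt{2\pi}j^2/T_0=N_1$, we get $\rho(I)N_1^{-l}\le e^{-mL/6+o(j)}$. These sets contribute at most $2^je^{-j/(1+\eta)+o(j)}=o(1)$ to the sum in \eqref{eq:spread}.

\item Let $l=j-d$ with $0\le d\le m/L$. Here we use $p_l\le\sup p_j$ and \eqref{eq:top}. These sets contribute at most $\sum_{d\le m/L}(jN_1)^de^{-\eta j}=e^{O(m)-\eta j}=o(1)$.
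\end{itemize}

\emph{Step 4: conclusion.} Let $\cP(U,V)$ mean that there is a nonempty $J\subset U$ such that $r=b-\sum_{a\in J}a$ satisfies
\[
\|r\|\le2R,\qquad\ip ar>0\ \ (a\in J),\qquad\ip ar<\lambda m\ \ (a\in V).
\]
Take $N=(1-\eta)n$, which exceeds $N_1+D\log^{10}n$. With $J=X$ we have $r=\sigma u$. Then $0<\ip{\xi_i}r\le2R<\lambda m$, and w.h.p.\ $\ip ar\le4R\sqrt{\log n}<\lambda m$ for all $a\in W$. So $\cP(X,X\cup W)$ holds w.h.p. By Lemma \ref{lem:spread}, so does $\cP(W,W)$.

Realize $W$ as the first $M\sim\mathrm{Poisson}(N)$ terms of an i.i.d.\ sequence that begins with the columns outside $S$. W.h.p.\ $M\le n-k$. Choose a witness $J$ using only $b$ and these $M$ columns, and let $z$ be the indicator of its indices. Given these data, the other columns outside $S$ have law $\gamma$, and each column in $S$ has law $\mathcal N(b/k,(1-1/k)\mathrm{Id})$. By \eqref{eq:small}, w.h.p.\ all of them satisfy
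\[
\ip{a_i}r\le2R\big(\|b\|/k+2\sqrt{\log n}\big)<\lambda m .
\]
Thus $z$ satisfies \eqref{eq:strict}. Its support is disjoint from $S$, so $z\ne\xtrue$.
\end{proof}

Below $\ms$, the weight $\lambda$ must therefore tend to zero for the conclusion of \cite{fos18} to hold. The last theorem gives the exact rate. It covers the usual regime $m\asymp k\log(n/k)$. The constant $\pi/\sqrt3$ comes from the classical count of partitions into distinct parts, and we use the generating function and the product measure familiar from that problem.

\begin{theorem}\label{thm:lambda}
Fix $\epsilon\in(0,1)$. Under Assumption \ref{ass}, let $m/k\to\infty$ and $m\le\ms/\log^{20}n$. Put $\Sigma=\pi\nu/\sqrt3$, so that $\Sigma/m=(\pi^3n^2k/(18m^3))^{1/4}$. Then w.h.p.:
\begin{itemize}
\item[(i)] for all $\lambda\le e^{-(1+\epsilon)\Sigma/m}$, the only binary stationary point of $\fun$ is $\xtrue$;
\item[(ii)] for all $\lambda\ge e^{-(1-\epsilon)\Sigma/m}$, $\fun$ has a binary strict local minimum $z\ne\xtrue$.
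\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:id}, $m\log^{15}n\le\nu=o(n)$. Let $\beta=\Sigma/(2\sqrt{mk})$. Then $\beta\to\infty$, $\beta\le n$, and
\begin{equation}\label{eq:fd}
\frac n{\sqrt{2\pi}\beta}=\frac{6\Sigma}{\pi^2},\qquad\int_0^\infty\log(1+e^{-t})\,dt=\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12}.
\end{equation}
W.h.p., $\max_i\|a_i\|\le n$, $\|G_S\|\sim\sqrt m$ and $\|b\|\sim\sqrt{mk}$.

\emph{Part (i).} Put $\lambda_-=e^{-(1+\epsilon)\Sigma/m}$. Take an $n^{-4}$-net of the sphere with $e^{O(m\log n)}=e^{o(\nu)}$ points, and write $t_i'=\ip{a_i}{u'}$ for a net point $u'$. Since $\PP(\max_{i\notin S}t_i'<1)\le e^{-cn}$ for a constant $c>0$, w.h.p.\ every unit $u$ has $\max_{i\notin S}\ip{a_i}u\ge1/2$.

Let $z\ne\xtrue$ be binary and stationary for some $\lambda\le\lambda_-$. Almost surely $r\ne0$. With $J=\{i\notin S:z_i=1\}$,
\[
\|r\|^2+\sum_{i\in J}\ip{a_i}r=\sum_{i\in S,\,z_i=0}\ip{a_i}r\le\min\big\{\lambda mk,\ \sqrt k\,\|G_S\|\,\|r\|\big\}.
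\]
Together with \eqref{eq:kkt}, this gives $\ip{a_i}r\le\lambda mk$ for all $i\notin S$. Hence $\|r\|\le2\lambda_-mk$. For the net point $u'$ closest to $r/\|r\|$, it also gives
\begin{equation}\label{eq:fam}
t_i'\ge-n^{-3}\ \ (i\in J),\qquad\sum_{i\in J}t_i'\le(1+\epsilon/2)\sqrt{mk}.
\end{equation}
For a fixed $u'$, the logarithm of the number of sets $J$ satisfying \eqref{eq:fam} is at most
\[
(1+\epsilon/2)\frac\Sigma2+\sum_{i\notin S}\log(1+e^{-\beta t_i'})\,\one\{t_i'\ge-n^{-3}\}.
\]
The summands are independent and lie in $[0,1]$. By \eqref{eq:fd}, their sum has mean at most $\Sigma/2+1$. By the Chernoff bound, it exceeds $(1+\epsilon/2)\Sigma/2$ with probability at most $e^{-c_\epsilon\nu}$, where $c_\epsilon>0$. So w.h.p.\ there are at most $e^{(1+\epsilon/2)\Sigma}$ such sets for each net point.

Given $G^Tu'$, a fixed binary $z\ne\xtrue$ satisfies $\|P_{u'}G(z-\xtrue)\|\le2\lambda_-mk$ with probability at most $(4\lambda_-mk)^{m-1}$. We sum over $u'$, $J$ and the $2^k$ values of $z_S$. The total is at most
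\[
\exp\big((1+\epsilon/2)\Sigma-(1+\epsilon)(1-1/m)\Sigma+o(\nu)\big)\to0 .
\]

\emph{Part (ii).} It suffices to verify \eqref{eq:strict} for $\lambda=e^{-(1-\epsilon)\Sigma/m}$. Condition on $b$, and put
\[
u=b/\|b\|,\qquad t_i=\ip{a_i}u,\qquad\eta=\epsilon/5,\qquad R=\lambda n^{-2},\qquad\Delta=\lambda n^{-8}.
\]
We look for a set of columns outside $S$, all with $t_i\ge n^{-3}$, whose sum is within distance $\Delta$ of $b-Ru$. The indicator of such a set satisfies \eqref{eq:strict}. Indeed, $\ip{a_i}r\ge Rn^{-3}-n\Delta>0$ on the set, and $\ip{a_i}r\le2nR<\lambda m$ for all $i$. We divide the columns outside $S$ into a first group of $\lfloor(1-3\eta)n\rfloor$ columns and a second group containing the rest.

\emph{Step 1: many subsets of the first group.} Let $\bar t_i$ be $t_i$ rounded down to a multiple of $n^{-3}$. Form a random subset $J$ of the first group by including each $i$ independently with probability $\one\{\bar t_i>0\}/(1+e^{\beta\bar t_i})$. Let $w(J)$ be its probability given $\bar t$. Under the joint law of $(\bar t,J)$, each of
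\[
-\log w(J),\qquad\beta\sum_{i\in J}\bar t_i,\qquad|J|
\]
is a sum of i.i.d.\ terms. We compute moments by rescaling $t$ by $\beta$, using $\beta\to\infty$, $\beta n^{-3}\to0$ and \eqref{eq:fd}. The variances are $O(\nu)$. The means are asymptotic to $(1-3\eta)6\Sigma/\pi^2$ times $\pi^2/6$, $\pi^2/12$ and $\log2$, respectively. The last mean is below $0.8\,\nu$.

By Chebyshev's inequality, w.h.p.\ over $\bar t$, at least half of the mass of $w$ is on sets with $w(J)\le e^{-(1-4\eta)\Sigma}$ and
\begin{equation}\label{eq:fam2}
\bar t_i\ge n^{-3}\ \ (i\in J),\qquad\sum_{i\in J}\bar t_i\le(1-2\eta)\|b\|,\qquad|J|\le\nu .
\end{equation}
Condition on such a $\bar t$. Since $4\eta<\epsilon$, we can fix a family of exactly $Q=\lceil\lambda^{-m}\rceil$ sets satisfying \eqref{eq:fam2}.

\emph{Step 2: a target of large volume.} For $J$ in the family, let $s_J=b-Ru-\sum_{i\in J}a_i$. Given $\bar t$, the $t_i$ that occur here are independent, with densities at most $2n^3$. The vectors $P_ua_i$ are still independent standard Gaussians in $u^\perp$. Hence, for $J\ne J'$,
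\[
\PP(\|s_J-s_{J'}\|\le2\Delta)\le2n^3(4\Delta)^m=o(1/Q).
\]
Also, $\|P_us_J\|^2\le2m\nu$ with probability $1-o(1)$, uniformly in $J$. By Markov's inequality, w.h.p.\ at least $Q/2$ of the points $s_J$ satisfy this bound and are at distance more than $2\Delta$ from all the others. The balls of radius $\Delta$ around them have total volume at least $\frac Q2(\Delta/\sqrt m)^m\ge n^{-9m}$. Their points $s$ satisfy
\begin{equation}\label{eq:omega}
\eta\|b\|\le\ip su\le\|b\|,\qquad\|s\|\le2\sqrt{m\nu}\le n .
\end{equation}
The ball of radius $n$ is covered by $(3n)^m$ unit balls. So the union of our small balls contains a set $\Omega$ of diameter at most $2$ and volume at least $n^{-11m}$. We now condition on the whole first group.

\emph{Step 3: hitting the target.} Let $j=\lceil\nu/\log^6n\rceil\ge m\log^9n$. Draw $s$ uniformly from $\Omega$, and then $X$ from $\mu_{u,s}$. By \eqref{eq:omega}, $T=\ip su\le j/\log^3n$ and $\|s\|\le2j/\log^{3/2}n$. W.h.p.\ $\max_i\|\xi_i\|=O(\sqrt m+\sqrt{\log n})$. Together with \eqref{eq:lin}, this gives w.h.p.
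\[
\sup_{s'\in\Omega}\ip{s'}{\xi_i}\le\ip s{\xi_i}+2\|\xi_i\|\le j\qquad\text{for all }i .
\]
Next, $(j/(j-l))^{m/2}\le e^l$ for all $l<j$. Indeed, the left side is at most $e^{lm/j}$ if $l\le j/2$, and at most $n^m$ otherwise. Therefore \eqref{eq:pl}, averaged over $\Omega$, and \eqref{eq:pj} show that w.h.p.\ $p_{|I|}(I)\le(C_\eta j/\|b\|)^{|I|}$ for all $I\subset X$, with a constant $C_\eta$. Thus \eqref{eq:spread} holds with $l_0=j$, $N_1=\eta n$ and
\[
D=C_\eta j^2/\|b\|=O(n/\log^{12}n).
\]
Finally, $\PP(\min_i\ip{\xi_i}u<n^{-3})\le2j^2n^{-3}/(\eta\|b\|)=o(1)$.

We apply Lemma \ref{lem:spread} with $N=2\eta n$ to the property that $U$ has a subset whose sum lies in $\Omega$ and whose members satisfy $\ip au\ge n^{-3}$. The second group has at least $3\eta n-k$ columns, so w.h.p.\ it can be taken to contain $W$. It therefore contains such a subset. The sum of this subset is within $\Delta$ of some $s_J$, and its union with $J$ is the required set.
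\end{proof}

\section{Algorithmic results}\label{sec:alg}
The reweighting algorithm (RW) of \cite{fos18}, which follows \cite{can08}, starts from $x(0)\in[0,1]^n$ and iterates
\[
x(t+1)\in\operatorname*{argmin}_{x\in[0,1]^n}\ \frac12\|y-Ax\|^2+\lambda\sum_{i=1}^n(1-x_i(t))\,x_i .
\]
In \cite{fos18}, it is restarted at random when it ends at an unwanted point. Our theorems determine when the starting point is irrelevant.

\begin{corollary}
Fix $\lambda,\epsilon\in(0,1)$ and suppose that Assumption \ref{ass} holds. If $(1+\epsilon)\ms\le m\le n$, then w.h.p.\ RW converges to $\xtrue$ from every starting point. If $m\le(1-\epsilon)\ms$, then w.h.p.\ there is a nonempty, relatively open set of starting points from which RW stops at a binary $z\ne\xtrue$.
\end{corollary}

\begin{proof}
Up to a constant, the objective in each step is $\fun(x)+\frac\lambda2\|x-x(t)\|^2$. Hence $\frac\lambda2\|x(t+1)-x(t)\|^2\le\fun(x(t))-\fun(x(t+1))$, and the increments tend to zero. For every $x'\in[0,1]^n$, optimality gives
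\[
\ip{\nabla\fun(x(t+1))+\lambda(x(t+1)-x(t))}{x'-x(t+1)}\ge0 .
\]
So every accumulation point is stationary. The first claim follows from Theorem \ref{thm:unique} and compactness.

For the second claim, take $z$ from Theorem \ref{thm:conv}. If $x(t)$ is close enough to $z$, then by \eqref{eq:strict} the convex objective of the step has a positive derivative at $z$ in every feasible direction. Thus $x(t+1)=z$, and the same holds at all later steps.
\end{proof}

\section{Conclusion}\label{sec:conc}
For Gaussian measurements and fixed $\lambda\in(0,1)$, the functional \eqref{eq:F} has a sharp transition at $\ms$. Above it, the signal is the only stationary point in the cube, and below it there are spurious strict minima among the vertices. With far fewer measurements, the spurious vertices disappear exactly when $\log(1/\lambda)$ exceeds $(1+o(1))\pi\nu/(\sqrt3m)$. We have not determined whether non-binary minima persist below $\ms$ when $\lambda$ is polynomially small or smaller. Sparsity proportional to $n$, noisy measurements and non-Gaussian matrices are also not covered.

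\end{document}
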